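\documentclass[11pt]{article}

\usepackage[letterpaper]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\bigO}{\mathcal{O}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\ceil}[1]{\left\lceil#1\right\rceil}
\newcommand{\mainbound}{\bigO\!\left(\log^2 n \ceil{\frac{\log \Delta}{\log \log n}}\right)}
\newcommand{\cclique}{\textsf{Congested Clique}\xspace}
\newcommand{\ncclique}{\textsf{Node Congested Clique}\xspace}
\newcommand{\SF}{\textsf{SF}\xspace}
\newcommand{\MSF}{\textsf{MSF}\xspace}
\newcommand{\Boruvka}{Bor\r{u}vka}
\renewcommand{\paragraph}[1]{\vspace{0.15cm}\noindent {\bf #1}:}

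\title{An Elementary Approach to the MSF Problem\\ in the Node Congested Clique Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \ncclique model describes an overlay network of $n$ nodes. Any two nodes may talk, but a node handles only $\bigO(\log n)$ messages of $\bigO(\log n)$ bits per round. The main theorem of Nowicki \cite{Now} says that in this model the Minimum Spanning Forest (\MSF) of a graph of maximum degree $\Delta$ can be found in $\mainbound$ rounds, with high probability. His algorithm combines recursive Karger--Klein--Tarjan sampling, $k$-sparse recovery, and simulations of parallel algorithms for sorting and connectivity.

We give a short, self-contained proof of the same theorem that needs none of these tools. Our algorithm is a single run of \Boruvka's algorithm, and it rests on:
\begin{itemize}
\item one communication primitive, which joins the nodes holding the same key into a shallow tree;
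\item a standard two-word sketch, which tells whether a cut has zero, one, or more edges;
\item the observation that if every node tries one random incident edge, then, with constant probability, a component finds one of its $\Delta$ lightest outgoing edges or has fewer than $\Delta$ outgoing edges.
\end{itemize}
\end{abstract}

\thispagestyle{empty}
\newpage
\tableofcontents
\thispagestyle{empty}
\newpage
\setcounter{page}{1}

\section{Introduction}

A well known proverb advises:

``Trust, but verify.''

\noindent This is good advice for the design of randomized algorithms. If an answer is cheap to check, then the procedure that produces it may fail half of the time, and such a procedure can be very simple. We apply this principle to spanning forests in \emph{overlay networks}, in which every participant can address every other one directly.

The usual abstraction of an overlay network is the \cclique of Lotker et al.\ \cite{LPPP}, where all pairs of nodes exchange a short message in each round. Augustine et al.\ \cite{AGG} added the requirement that a node takes part in only $\bigO(\log n)$ such exchanges per round. The result is the \ncclique, also called the Node-Capacitated Clique. Here a node of large degree cannot afford to contact all its neighbours, so it does not even know which of its edges leave its current component.

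Nevertheless, Augustine et al.\ \cite{AGG} solved the Minimum Spanning Forest (\MSF) problem in $\bigO(\log^4 n)$ rounds, and Nowicki \cite[Theorem 5.3]{Now} gave the bound $\mainbound$. We know of no other proof of the latter bound. It applies the sampling lemma of Karger, Klein and Tarjan \cite{KKTarjan} recursively. Each level of the recursion records a complete run of \Boruvka's algorithm \cite{Bor}, recovers the light edges from this record in the manner of Pemmaraju and Sardeshmukh \cite{PS}, and rebalances them among the nodes. The implementation uses a $k$-sparse recovery structure built from $L_0$ samplers, the sorting algorithms of Lenzen \cite{Len} and Goodrich \cite{Goo}, and the \textsf{EREW PRAM} algorithm of Halperin and Zwick \cite{HZ}.

In this paper we prove the same theorem directly (Theorem \ref{t:msf}), for all $\Delta$, with the same form of output and the same $\tilde\bigO(n)$ bound on local computation. As a warm up we also obtain the $\bigO(\log^2 n)$ bound of \cite{Now} for the Spanning Forest (\SF) problem. From outside we use only the cut property of the \MSF and textbook facts about finite fields. In particular, we build all communication protocols from scratch.

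\subsection{Related results / models}

Most of our ingredients are known. The outer loop, \Boruvka's algorithm with merging decided by coin tosses, is standard, and Augustine et al.\ \cite{AGG} use it in this model. Cancelling the inner edges of a component by summation is due to Ahn, Guha and McGregor \cite{AGM} and to Kapron, King and Mountjoy \cite{KKM}. Our test for a single edge is a characteristic two version of the usual $1$-sparse test, see Cormode and Firmani \cite{CF}.

The work closest to our search for a lightest outgoing edge is that of King, Kutten and Thorup \cite{KKThorup}. From it we take the isolation of an edge by pairwise independent sampling, the polynomial test for an empty cut, and the idea of a search that succeeds with constant probability but is verified with high probability. Their search takes $\bigO(\log n/\log\log n)$ steps regardless of the degrees, which is the order we need only when $\Delta=n^{\Omega(1)}$. Lowering a weight threshold to a randomly sampled outgoing edge appears in Pandurangan, Robinson and Scquizzato \cite{PRS}. Meeting at nodes chosen by a hash function is used in both \cite{PRS} and \cite{AGG}.

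What we add is a way to start the search that replaces $\log n$ by $\log\Delta$ (Lemma \ref{l:start}), and an arrangement of the other ideas in which each needs only a few lines. The start uses one random edge per node. Samples of this kind were studied, for a different purpose, by Holm et al.\ \cite{HKTZZ}.

Faster algorithms are known in hybrid networks, see Hiraoka, Kitamura and Izumi \cite{HKI} and the references there. In those models a node may also use all its input edges in every round, so the difficulty described above does not arise.

\subsection{Node Congested Clique}

We use the following model:
\begin{itemize}
\item the nodes are $1,\dots,n$, and each has a private source of randomness;
\item in each synchronous round the nodes compute locally and then communicate;
\item a message is one \emph{word}, that is, $\bigO(\log n)$ bits;
\item in a round a node sends $\bigO(\log n)$ messages, at most one to each recipient, and can receive $\bigO(\log n)$ messages.
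\end{itemize}
If too many messages are addressed to a node, we count the execution as a failure.

Logarithms are binary and $\ell=\ceil{\log n}$. \emph{With high probability} means with probability at least $1-n^{-c}$, where $c\ge 1$ is an arbitrary constant, fixed from now on. We put $\delta=n^{-c-1}$. We assume that $n$ exceeds a suitable constant, since otherwise all nodes can learn the whole input in $\bigO(1)$ rounds.

\subsection{Spanning Forests in the Node Congested Clique model}

The input is an undirected simple graph $G$ on the set of nodes, with edge weights of $\bigO(\log n)$ bits. Each node starts with the list of its incident edges and their weights. A spanning forest is a maximal acyclic subgraph of $G$, and the \MSF is one of least total weight. As in \cite{AGG,Now}, a forest is \emph{found} when each of its edges, and no other edge, is marked by at least one endpoint. We assume $\Delta\ge2$, since otherwise $G$ is its own \MSF.

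\begin{remark}
We identify an edge $\set{u,v}$, $u<v$, of weight $w$ with its \emph{name} $(w,u,v)$, written as a string of exactly $b=\bigO(\log n)$ bits. Edges are compared by weight and ties are broken by $(u,v)$. Thus the order is strict and the \MSF is unique.
\end{remark}

For a set $C$ of nodes, $\partial C$ denotes the set of \emph{outgoing} edges, those with exactly one endpoint in $C$. The \emph{cut property} says that the minimum weight outgoing edge (MWOE) of any set $C$ belongs to the \MSF.

\section{High level description of the results}

The proof has three parts, given in Sections \ref{s:basic}, \ref{s:sampling} and \ref{s:forests}.

\subsection{Communication primitives}

Nodes with a common key play a knockout tournament, in which the venue of each match is given by a hash function and the loser becomes a child of the winner. This yields trees of logarithmic depth and degree. With them, in $\bigO(\log n)$ rounds, every component can add up vectors of $\bigO(\log n)$ words, and every node can read a word from any other node.

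\subsection{Graph sketching}

Two words per node suffice to decide whether a given set of edges contains zero, one, or more outgoing edges of a component, and to name the edge if there is just one. So in $\bigO(\log n)$ rounds a component can examine $\Theta(\log n)$ random sets of edges. We never decode more than one edge from a sketch.

\subsection{Spanning Forest Algorithms}

To find its MWOE, a component keeps a candidate and improves it. The \emph{rank} of the candidate is the number of outgoing edges lighter than it. One random edge per node gives rank below $\Delta$ with constant probability. After that, each batch of $\Theta(\log n)$ random sets is very likely to divide the bound on the rank by about $\sqrt{\log n}$. Hence $\bigO(\ceil{\log\Delta/\log\log n})$ batches bring the rank to zero with probability at least $1/2$, and one more sketch checks whether they did. This is enough for \Boruvka's algorithm to finish in $\bigO(\log n)$ phases.

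\section{Basic protocols}
\label{s:basic}

All hashing takes place in the field $\F$ with $2^m$ elements, where $m\ge b+(c+3)\ell$ and $m=\bigO(\log n)$.\footnote{For an explicit field, take $m$ of the form $2\cdot3^j$. Then $Z^m+Z^{m/2}+1$ is irreducible over the two-element field \cite[Section 1.1]{vL}.} Its elements are $m$-bit strings and its addition is bitwise XOR. Edge names and pairs of numbers from $\set{0,\dots,n}$ are regarded as elements of $\F$ by padding with leading zeros. By interpolation, a uniformly random polynomial over $\F$ of degree less than $k$ has independent, uniform values at any $k$ distinct points.

\subsection{Communication trees}

Call a rooted tree on a set of nodes \emph{good} if its depth is at most $\ell$, each node has at most $\ell$ children, and each node knows its parent and its children. Its edges need not belong to $G$.

All edges of node-disjoint good trees can be used in the same round. So each root can \emph{broadcast} $k$ words to its tree in $k+\ell$ rounds, by sending them one after another. Likewise, suppose that each node holds a vector of $k$ words, to be combined coordinatewise by XOR, minimum or maximum. Each node passes the combined coordinates of its subtree to its parent, in order and one per round, as soon as it has them. A node of height $h$ sends coordinate $j$ by round $h+j$, so the root has the result after $k+\ell$ rounds.

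One good tree is available from the start: the parent of $v>1$ is $\lfloor v/2\rfloor$. Using it, in $\bigO(\log n)$ rounds all nodes can learn $\Delta$, or \emph{share} $\bigO(\log n)$ random words drawn by node $1$.

\begin{problem}[grouping]
Each node $v$ has a key $\kappa(v)\in\set{1,\dots,n}$. The nodes with the same key form a \emph{group}. The goal is to arrange each group into a good tree.
\end{problem}

\begin{theorem}
\label{t:trees}
The grouping problem can be solved in $\bigO(\log n)$ rounds with failure probability $n^{-\omega(1)}$.
\end{theorem}

\begin{proof}
Define the \emph{$i$-address} of $v$ as the pair $(\kappa(v),\lfloor (v-1)/2^i\rfloor)$. We run stages $i=1,\dots,\ell$ and keep this invariant: after stage $i$, the nodes with the same $i$-address form one tree, of depth at most $i$, in which each node has at most $i$ children. For $i=0$ the trees are single nodes, and for $i=\ell$ they are the required trees.

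First the nodes share a random polynomial $g$ of degree less than $\ell$. The \emph{host} of an address $a$ is node $1+x$, where $x$ is the number formed by the last $\ell-1$ bits of $g(a)$. In stage $i$ each root sends its identifier and its $i$-address to the host of that address. The nodes with a given $i$-address have at most two different $(i-1)$-addresses, so at most two roots send the same address. If two do, the host tells each about the other, and the one with the larger identifier becomes a child of the other. This takes two rounds and preserves the invariant.

It remains to bound the load of the hosts. There are at most $n$ different $i$-addresses, and they do not depend on $g$. Since $2^{\ell-1}\ge n/2$, a given node hosts $\ell$ or more of them with probability at most
\[
\binom{n}{\ell}\left(\frac2n\right)^{\ell}\le\frac{2^\ell}{\ell!}=n^{-\omega(1)}.
\]
By a union bound over $n$ nodes and $\ell$ stages, with probability $1-n^{-\omega(1)}$ no node sends or receives more than $2\ell$ messages in a round.
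\end{proof}

\subsection{Aggregation and lookup}

\begin{corollary}
\label{c:primitives}
Each of the following tasks takes $\bigO(\log n)$ rounds and fails with probability $n^{-\omega(1)}$.
\begin{itemize}
\item \emph{Aggregation.} Each node has a key and a vector of $\bigO(\log n)$ words. It learns the coordinatewise XOR (or minimum) of the vectors in its group.
\item \emph{Lookup.} Each node $v$ stores a word and names a target node $t(v)$. It learns the word stored by $t(v)$.
\end{itemize}
\end{corollary}

\begin{proof}
For aggregation, build the trees, combine the vectors at the roots, and broadcast the results. For lookup, build the trees for the keys $t(v)$. The root of the group with key $t$ asks node $t$ for its word and broadcasts the reply. Each node is asked at most once.
\end{proof}

A node that has nothing to look up simply names itself as the target.

\section{Edge sampling / recovery}
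\label{s:sampling}

We first show how to recover an outgoing edge that is alone in a given set, and then how to make an edge alone by sampling. Both arguments are standard \cite{AGM,KKM,CF,KKThorup}.

\subsection{Recovery of a single edge}

\begin{problem}[cut test]
The nodes are divided into groups by their keys. Each group $C$ has its own sets of edges $S_1,\dots,S_k$, where $k=\bigO(\log n)$, and every member of $C$ knows which of its incident edges lie in which of these sets. For each $j$, all members of $C$ have to learn whether $S_j\cap\partial C$ has zero, one, or more edges. If it has one, they have to learn this edge.
\end{problem}

\begin{theorem}
\label{t:test}
A cut test can be carried out in $\bigO(\log n)$ rounds with failure probability at most $\delta$.
\end{theorem}

\begin{proof}
The nodes share a random $z\in\F$. The \emph{sketch} of a set $X$ of edges is
\[
\Big(\sum_{e\in X}e,\ \sum_{e\in X}z^{e}\Big)\in\F^2,
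\]
where in the exponent the name $e$ is read as an integer below $2^b$. For each $j$, each member of $C$ computes the sketch of its incident edges in $S_j$. One aggregation adds up these sketches over $C$, for all $j$ at once. An edge with both endpoints in $C$ is added twice and cancels. So the members obtain the sketch $(x,y)$ of $X=S_j\cap\partial C$, in which $x$ is again a $b$-bit string. If $y=0$ they answer ``zero''. Otherwise they answer ``one, namely $x$'' if $y=z^x$, and ``more'' if not.

Let $P(Z)=\sum_{e\in X}Z^e$, so that $y=P(z)$. If $X$ is empty, the answer is correct. If $|X|=1$, it is correct unless $z$ is a root of $P$. If $|X|\ge2$, it is correct unless $z$ is a root of $P$ or of $P+Z^x$. In each case the polynomials in question are nonzero, have degree below $2^b$, and do not depend on $z$. So an answer is wrong with probability at most $2\cdot2^{b-m}\le2n^{-c-3}$. There are at most $nk$ answers, hence the test fails with probability at most $2kn^{-c-2}+n^{-\omega(1)}\le\delta$.
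\end{proof}

\subsection{Isolation of an edge by sampling}

Let $p=2^{-j}$ with $1\le j\le m$. To draw a \emph{$p$-sample}, the nodes share random $\alpha,\beta\in\F$. The sample consists of the edges $e$ for which the last $j$ bits of $\alpha e+\beta$ are zero. It contains a given edge with probability $p$ and two given edges with probability $p^2$. Every node can tell which of its edges are sampled.

\begin{lemma}
\label{l:isolate}
Let $Y\subseteq X$ be fixed sets of edges with $p|X|\le1/2$, and let $S$ be a $p$-sample. With probability at least $p|Y|/2$, the set $S\cap X$ consists of exactly one edge and this edge is in $Y$.
\end{lemma}

\begin{proof}
For each $e\in Y$ we have $\Pr[S\cap X=\set e]\ge p-(|X|-1)p^2\ge p/2$, and these events are disjoint.
\end{proof}

\section{Spanning Forest Algorithms}
\label{s:forests}

By a \emph{call} we mean one sharing of random words, aggregation, lookup or cut test. Each call gets a fixed budget of $\bigO(\log n)$ rounds and draws fresh random bits. Thus, if the earlier calls did not fail, it fails with probability at most $\delta$, whatever its input. Both algorithms below make $\bigO(\log^2 n)$ calls, so their executions differ from executions with faultless calls with probability $\bigO(\delta\log^2 n)=o(n^{-c})$. \emph{From now on we therefore analyse the algorithms with faultless calls}, and show that they then succeed with probability at least $1-\delta$.

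\subsection{Merging the components}

We maintain a forest $F$ of marked edges, initially empty. The node sets of its trees are the \emph{components}. Each component has a \emph{leader}, a member whose identifier all members know and use as their key. A component $C$ is \emph{active} if $\partial C\neq\emptyset$.

\begin{problem}[selection]
Each component $C$ has to select either nothing or one edge of $\partial C$, and all its members have to know the choice. For every state of the forest, each active component must select an edge with probability at least $1/8$.
\end{problem}

\begin{lemma}
\label{l:merge}
If selection can be done with $T\ge1$ calls, then with $\bigO(T\log n)$ calls we can find a spanning forest of $G$ that consists of selected edges, with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
We run $t=\ceil{32(c+2)\ln n}$ phases.

\paragraph{Single phase}
Run the selection. Then each leader tosses a fair coin, and each node looks up the coin of its leader. With two more lookups, each node whose component selected an edge learns the leader and the coin of both endpoints of this edge. If $C$ has tails and its edge leads to a component $C'$ with heads, then $C$ is \emph{absorbed}: its members adopt the leader of $C'$, and the endpoint in $C$ marks the edge. On the old components, the newly marked edges form stars whose centres have heads. Hence $F$ stays a forest and each new component has one leader.

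\paragraph{Number of phases}
In a phase each active component is absorbed with probability at least $\frac18\cdot\frac14$. A component that is not active never changes. So every new active component has the leader of an old active component that was not absorbed. By linearity of expectation, the expected number of active components after $t$ phases is at most $n(1-1/32)^t\le\delta$. Thus with probability at least $1-\delta$ none is left, and then $F$ is a spanning forest.
\end{proof}

\subsection{Spanning Forest Algorithm}

This subsection is a warm up and is not needed for the \MSF algorithm.

\begin{theorem}
\label{t:sf}
In the \ncclique, $\bigO(\log^2 n)$ rounds suffice to find a spanning forest of an $n$ node graph with high probability.
\end{theorem}

\begin{proof}
Draw a $2^{-j}$-sample $S_j$ for each $j=1,\dots,2\ell$ and run one cut test on these sets. A component selects the first edge that the test reveals, if there is one. If $C$ is active, then $1\le|\partial C|\le n^2/4$, so some $j$ satisfies $1/4<2^{-j}|\partial C|\le1/2$. By Lemma \ref{l:isolate} with $X=Y=\partial C$, this $S_j$ reveals an edge with probability at least $1/8$. Now apply Lemma \ref{l:merge} with $T=2$.
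\end{proof}

\subsection{Minimum Spanning Forest Algorithm}

The rest of this section proves the main theorem.

\begin{theorem}
\label{t:msf}
In the \ncclique, $\mainbound$ rounds suffice to find the Minimum Spanning Forest of a weighted $n$ node graph of maximum degree $\Delta$ with high probability. The local computation of a node takes $\tilde\bigO(n)$ time per round.
\end{theorem}

We need a selection protocol that selects only MWOEs. Let $r\ge2$ be the least power of two with $r^2\ge\ell$, and let $L=\ceil{\log_r\Delta}$. Then
\[
r^2=\Theta(\log n),\qquad \Delta\le r^L,\qquad L\le\ell\le r^2,\qquad L\le2\ceil{\frac{\log\Delta}{\log\log n}}.
\]
The nodes compute $\Delta$, and hence $L$, once at the beginning.

Each component $C$ keeps a \emph{candidate} $f\in\partial C\cup\set\infty$, known to all its members, where $\infty$ is heavier than every edge. All components execute the following steps simultaneously.

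\begin{enumerate}
\item \textbf{Guess.} Each non-isolated node picks one of its incident edges, uniformly and independently, and looks up the leader of the other endpoint. It proposes the edge if it is outgoing. All other nodes propose $\infty$. An aggregation sets $f$ to the lightest proposal in $C$.

\item \textbf{Improve.} For $i=L,L-1,\dots,1$: draw $8r^2$ independent $\frac1{2r^i}$-samples $S_j$, and run one cut test on the sets $\set{e\in S_j : e\text{ is lighter than }f}$. If the test reveals any edges, replace $f$ by the lightest of them.

\item \textbf{Verify.} Run a cut test on the set of all edges lighter than $f$. If the answer is ``zero'' and $f\ne\infty$, select $f$.
\end{enumerate}

Since $8r^2=\bigO(\log n)$ and a sample is described by two words, an iteration of Step 2 is two calls. So the protocol makes $\bigO(L)$ calls. By Step 3, a component can select only its MWOE.

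\subsection{Finding the lightest outgoing edge}

Fix an active component $C$. The \emph{rank} of $f\in\partial C\cup\set\infty$ is the number of edges of $\partial C$ lighter than $f$. Only the MWOE has rank $0$, and the rank of the candidate never increases.

\begin{lemma}
\label{l:start}
After Step 1 the candidate has rank less than $\Delta$, except with probability at most $\exp(-1)$.
\end{lemma}

\begin{proof}
If $|\partial C|<\Delta$, even $\infty$ has rank less than $\Delta$. Otherwise let $Y$ consist of the $\Delta$ lightest edges of $\partial C$. It suffices that some member of $C$ picks an edge of $Y$. For $v\in C$ let $y_v$ be the number of edges of $Y$ incident to $v$, so that $\sum_{v\in C}y_v=\Delta$. Node $v$ picks one of them with probability at least $y_v/\Delta$. Hence no member does so with probability at most
\[
\prod_{v\in C}\Big(1-\frac{y_v}{\Delta}\Big)\le\exp\Big(-\sum_{v\in C}\frac{y_v}{\Delta}\Big)=\exp(-1).\qedhere
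\]
\end{proof}

\begin{lemma}
\label{l:improve}
Suppose that the candidate has rank less than $r^i$ before iteration $i$ of Step 2. Then it has rank less than $r^{i-1}$ after this iteration, except with probability at most $\exp(-2r)$.
\end{lemma}

\begin{proof}
Fix the execution before the iteration. Let $X$ be the set of edges of $\partial C$ lighter than the candidate, so $|X|<r^i$. If $|X|<r^{i-1}$ there is nothing to prove. Otherwise let $Y$ consist of the $r^{i-1}$ lightest edges of $X$. Each of them has rank less than $r^{i-1}$, so it suffices that the test reveals one. By Lemma \ref{l:isolate} with $p=1/(2r^i)$, each sample reveals an edge of $Y$ with probability at least $1/(4r)$. The samples are independent, so all of them miss with probability at most $(1-1/(4r))^{8r^2}\le\exp(-2r)$.
\end{proof}

\subsection{Summary of the Minimum Spanning Forest algorithm}

\begin{proof}[Proof of Theorem \ref{t:msf}]
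Since $\Delta\le r^L$, Lemmas \ref{l:start} and \ref{l:improve} show that an active component ends Step 2 with a candidate of rank less than $r^0=1$, except with probability at most
\[
\exp(-1)+L\exp(-2r)\le\exp(-1)+r^2\exp(-2r)\le\exp(-1)+4\exp(-4)<\tfrac12 .
\]
Such a candidate is the MWOE, and Step 3 selects it. So Steps 1--3 solve the selection problem with $\bigO(L)$ calls.

By Lemma \ref{l:merge}, after $\bigO(L\log n)$ calls we have a spanning forest made of selected edges, with probability at least $1-\delta$. By the cut property this forest is contained in the \MSF, and so it equals the \MSF. The number of calls is $\bigO(\log^2n)$, as assumed at the start of this section. The total failure probability is therefore $\delta+\bigO(\delta\log^2 n)\le n^{-c}$. Each call takes $\bigO(\log n)$ rounds, so the number of rounds is
\[
\bigO(L\log^2n)=\mainbound .
\]

In one call a node performs polylogarithmically many field operations and comparisons for each incident edge, and polylogarithmically many others. Each takes polylogarithmic time, which gives the bound on local computation.
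\end{proof}

\section{Conclusions}

The bound of \cite{Now} can be reached without recursion and without ever listing the light edges of a sampled forest. In the proof above each of its three factors has a direct meaning. One factor $\log n$ counts the phases of \Boruvka's algorithm, and the other is the cost of using a communication tree. The factor $\ceil{\log\Delta/\log\log n}$ counts the steps that bring a rank from $\Delta$ to zero when each step gains a factor of $\sqrt{\log n}$.

Our search starts afresh in every phase. It is natural to ask whether an equally simple algorithm can carry its progress from one phase to the next, and so find the \MSF in the $\bigO(\log^2n)$ rounds that suffice for a spanning forest.

\end{document}
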